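# The Limits of Cutting: Sharp Mixing Times for Power Sampling with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Metropolis–Hastings samplers for the power distribution of a language model revise a reasoning trace by cutting it and regenerating the suffix. Zhou, Mehrotra, and Liu showed that cutting at the $k$ decision points mixes in $O(k)$ steps on a nearly uniform reasoning tree, and they suggested looking for better cut distributions. We determine how much any cut distribution can gain on trees with *bounded memory*, where the mismatch between target and proposal is bounded at each decision but may accumulate.

Let $a$ be the stationary acceptance rate of a full restart. If the mismatch accumulates linearly and decision probabilities are bounded below, the best cut distribution mixes from the worst start in $\Theta(1/a)$ steps. Entropy-cut, with comparable entropy jumps, takes $\Theta(k/a)$ steps. The true exponent is therefore the Rényi divergence of order $1/2$, whereas the earlier argument pays for order $\infty$. On an explicit model with $2n$ binary decisions, that argument gives nothing below $1.6^n$, selection among independent samples needs about $1.213^n$ of them, and the best cut distribution takes $\Theta(\sqrt n\,(10/9)^n)$ steps.

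On a variant of this model, the stagewise sampler needs as many steps to keep its last two stages accurate. For i.i.d. models, allowing non-reversible acceptance rules lowers the optimal exponent to exactly the Chernoff information.

## 1 Introduction

Karan and Du [KD25] found that a base language model $p$ reasons much better when one tries to sample from its power distribution
$$\Pi(x)\propto p(x)^\alpha,\qquad \alpha>1 .$$
Their sampler picks a position in the current trace, redraws everything from there with a proposal model $q$, and applies the Metropolis–Hastings (MH) correction. Zhou, Mehrotra, and Liu [ZML26] treat the law of this position, the *cut law*, as a design parameter. Their entropy-cut law concentrates on decision points. They close by proposing that cut laws be learned from verifiers or other signals, with the MH correction kept in place. This leads to the question we study:

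<p align="center"><i>How fast can the sampler mix with the best possible cut law?</i></p>

**Prior Work.** On an approximately symmetric tree with $k$ decisions, [ZML26] prove that entropy-cut mixes in $O(e^{2\eta}k\log\frac1\varepsilon)$ steps. Here $\eta$ measures deviation from uniformity, and $e^{2\eta}\ge\max_x\Pi(x)/q(x)$. Their proof uses only cuts at the first decision. These form an independence sampler, whose worst-case mixing time is governed by that maximum [Liu96]. Started from $q$, the independence sampler instead has the Kullback–Leibler (KL) divergence as its exponent when the log-weights concentrate [Bro26], as does importance sampling [CD18].

If every decision contributes a fixed mismatch, all of these costs are exponential in $k$. They leave open whether later cuts change the exponent. To our knowledge, matching bounds for the full cut chain were not known in this regime.

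**Our Approach.** A typical sample from $\Pi$ almost never accepts a restart. Most accepted restarts occur between atypical traces that lie halfway between $q$ and $\Pi$. We show that later cuts let the chain reach these traces by converting its current trace one decision at a time, from right to left. An estimate based on Hardy's inequality shows that no step of this conversion is much harder than the restart itself. An *average* acceptance rate thus controls mixing from the *worst* start.

**Our Contributions.**

- We bound the mixing time of every cut law on trees with bounded memory (Theorem 4.1). When mismatch accumulates linearly and decision probabilities are bounded below, the optimum is $\Theta(1/a)$. It is attained by cutting at decision $j$ with probability proportional to $j^{-2}$. Entropy-cut with comparable jumps is slower by a factor $\Theta(k)$ (Corollary 4.2).
- For i.i.d. models, we find the optimal exponent when the acceptance rule may be any rule that preserves $\Pi$. It is the Chernoff information (Theorem 4.3).
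- We give an explicit power-sampling problem that separates these rates. On a variant, no cut law keeps the last two stages of the stagewise sampler accurate with $o(1/a)$ steps (Theorem 5.1), although sequential Monte Carlo needs only polynomial time.

**Organization.** Sections 2 and 3 set up the sampler and the model. Section 4 states the general results and Section 5 treats the explicit model. Further related work is in Appendix A, and the proofs of the theorems are in Appendix B.

## 2 Preliminaries on Cut-Based Samplers

**Notation.** We use the reasoning trees with isomorphic subtrees of [ZML26]. A trace has $T$ tokens. Its decisions occur at positions $b_1<\dots<b_k$, and every other token is forced by its prefix. A trace is therefore an element of a finite set $\Omega=\Omega_1\times\dots\times\Omega_k$ with each $|\Omega_j|\ge2$.

The target $\Pi$ and proposal $q$ are positive laws on $\Omega$. In power sampling $q$ is $p$ at temperature $1/\alpha$, but Section 4 does not need this. For a law $\rho$ on $\Omega$, we write $\rho(u)$ and $\rho(z)$ for the marginal probabilities of a prefix $u$ and a suffix $z$. We write $w=\Pi/q$ for traces, prefixes, and suffixes alike.

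**The Cut Chain.** Put $b_0=0$ and $I_j=\{b_{j-1}+1,\dots,b_j\}$. A cut at $m\in I_j$ proposes $y$ with probability
$$Q_m(x,y)=\mathbf 1\{y_{<j}=x_{<j}\}\,q(y_{\ge j}\mid x_{<j}).$$
Cuts after $b_k$ do nothing. A cut law $\lambda(m;x)$ may depend on the trace $x$ in any way. Its MH chain $P$ satisfies, for $x\ne y$,
$$\Pi(x)P(x,y)=\sum_m\min\{\Pi(x)\lambda(m;x)Q_m(x,y),\ \Pi(y)\lambda(m;y)Q_m(y,x)\}.\tag{1}$$

Let $\tau^\lambda(\varepsilon)$ be the first time at which the chain is within total variation (TV) distance $\varepsilon$ of $\Pi$ from every start. Write $\tau^\lambda=\tau^\lambda(1/4)$ and $\tau^\star=\inf_\lambda\tau^\lambda$, and set
$$\lambda_j^-=\sum_{m\in I_j}\min_x\lambda(m;x),\qquad \lambda_1^+=\max_x\sum_{m\in I_1}\lambda(m;x).$$

The *uniform-cut* law is $\lambda\equiv1/T$. The *entropy-cut* law is $\lambda(m;x)\propto\Delta_m(x)^\beta$ for a fixed $\beta>0$. Here $\Delta_m$ is the positive part of the increase in the next-token entropy of $p$ at position $m$. It vanishes at forced tokens.

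**Restarts and Rényi Divergence.** Define
$$F(x,y)=\min\{\Pi(x)q(y),\Pi(y)q(x)\},\qquad a=\sum_{x,y}F(x,y).$$
Thus $a$ is the stationary acceptance rate of the independence sampler. Let
$$D_j=-2\log\sum_{|u|=j}\sqrt{\Pi(u)q(u)},\qquad D=D_k .$$
This is the Rényi divergence of order $1/2$ on the first $j$ decisions. The following elementary estimate converts between $a$ and $D$.

**Lemma 2.1.** *We have $e^{D}\le 1/a\le(2D+6)\,e^{D}$.*

## 3 Reasoning Trees with Bounded Memory

The symmetry condition of [ZML26] compares $\Pi$ and $q$ with the uniform law. We compare subtrees with one another instead, which allows $\Pi$ and $q$ to be exponentially far apart.

**Condition 1 (Bounded Memory).** *For some $\kappa\ge1$:*

1. *For $\rho\in\{\Pi,q\}$, all prefixes $u,u'$ of equal length, and every completion $z$, we have $\rho(z\mid u)\le\kappa\,\rho(z\mid u')$.*
2. *For every prefix $u$ and next decision $v$, we have $\kappa^{-1}\le\Pi(v\mid u)/q(v\mid u)\le\kappa$.*

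No independence or stationarity is assumed, and the first decision may influence the last. We write $\gamma=\min_{u,v}\Pi(v\mid u)$, which will enter only through its logarithm.

**Example 3.1 (Bounded Total Influence).** Suppose that for all prefixes $u,u'$ of equal length and all completions $z$,
$$\sum_{i\ge1}\max_v\big|\log p(v\mid uz_{<i})-\log p(v\mid u'z_{<i})\big|\le\theta .$$
Then the power distribution and its low-temperature proposal satisfy Condition 1 with $\kappa=e^{2\alpha\theta}$.

To see this, replace $u$ by $u'$. Three quantities each change by a factor of at most $e^{\alpha\theta}$: the weight $p(z\mid u)^\alpha$, its total $Z(u)=\sum_zp(z\mid u)^\alpha$, and the product of the local normalizers of $q$ along $z$. This gives Item 1. Item 2 follows from
$$\frac{\Pi(v\mid u)}{q(v\mid u)}=\frac{Z(uv)}{\sum_{v'}q(v'\mid u)Z(uv')}.$$
In particular, $\kappa$ does not grow with $k$ if each decision depends on a fixed window of earlier ones and its probabilities are bounded below.

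## 4 Theoretical Results on Mixing Time

### 4.1 The Best Cut Law

**Theorem 4.1 (Mixing Time of a Cut Law).** *Under Condition 1, for every cut law $\lambda$ and every $\varepsilon\in(0,1/2)$,*
$$\frac{1/2-\varepsilon}{\kappa^{6}\,\lambda_1^+\,a}\ \le\ \tau^\lambda(\varepsilon)\ \le\ \frac{64\,\kappa^{11}}{a}\,\log\frac{2}{\gamma\varepsilon}\ \sum_{j=1}^k\frac{j\,e^{-D_j}}{\lambda_j^-}.$$
*The lower bound holds for every acceptance rule that makes the chain reversible with respect to $\Pi$. Without Condition 1, it holds with $\kappa^{6}$ replaced by $1/\Pi(S)$, for any event $S$ that is determined by the first decision and has $0<\Pi(S)\le1/2$.*

The lower bound is a bottleneck estimate. The main content of the theorem is that this bottleneck is the only one. Let $\tau^{\rm sq}$ be the mixing time of the *inverse-square law* $\lambda(b_j;x)\propto j^{-2}$.

**Corollary 4.2 (What a Better Cut Law Can Gain).** *Assume Condition 1.*

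1. *The optimal mixing time satisfies*
$$\frac{e^{D}}{4\kappa^6}\le\tau^\star\le\tau^{\rm sq}\le128\,\kappa^{11}k^4(2D+6)\log(8/\gamma)\,e^{D}.$$
2. *If $D_j\ge cj-c'$ for all $j$, where $c>0$, then*
$$\tau^\star\asymp\tau^{\rm sq}\asymp\frac1a,\qquad \frac{T}{b_1a}\lesssim\tau^{\rm unif}\lesssim\frac Ta .$$
3. *If, in addition, all entropy jumps at decisions lie in an interval $[\Delta_-,\Delta_+]\subset(0,\infty)$, then $\tau^{\rm ec}\asymp k/a$.*

*The implied constants depend only on $\kappa,\gamma,c,c'$ and, in Item 3, on $(\Delta_+/\Delta_-)^\beta$.*

*Proof.* Every cut law has $\lambda_1^+\le1$, and the inverse-square law has $\lambda_j^-\ge1/(2j^2)$. The sum $\sum_jj^3e^{-D_j}$ is always at most $k^4$, and it is bounded under the hypothesis of Item 2. Uniform cuts have $\lambda_1^+=b_1/T$ and $\lambda_j^-\ge1/T$. In Item 3, both $\lambda_1^+$ and every $\lambda_j^-$ are of order $1/k$. Now apply Theorem 4.1 and Lemma 2.1. ∎

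Under these hypotheses, the separation between $k$ and $T/b_1$ found in [ZML26] survives as a prefactor, and the exponential factor drops from $\max w$ to $1/a$. A learned or verifier-guided cut law can remove the factor $k$, but so can the fixed inverse-square law. No cut law can remove more.

Item 1 of Condition 1 cannot be dropped from the upper bound; see Remark B.4.

### 4.2 The Best Acceptance Rule

The lower bound above uses reversibility. We now keep the cuts and the proposal, but allow any acceptance probabilities $A_m(x,y)\in[0,1]$ for which $\Pi$ is stationary.

**Theorem 4.3 (Non-Reversible Acceptance).** *Let $\Pi=\pi_0^{\otimes n}$ and $q=q_0^{\otimes n}$, where $\pi_0,q_0$ are fixed positive laws on a segment of finitely many decisions. Let*
$$C=-\min_{0\le s\le1}\log\sum_v\pi_0(v)^sq_0(v)^{1-s}$$
*be their Chernoff information. As $n\to\infty$:*

1. *Every cut law, with every acceptance rule that preserves $\Pi$, has mixing time $\Omega(e^{nC})$.*
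2. *For every cut law with $\min_{j,x}\lambda(b_j;x)\ge n^{-O(1)}$, some acceptance rule preserves $\Pi$ and has mixing time $e^{nC+o(n)}$.*

The rule in Item 2 is built from $\pi_0$ and $q_0$. It identifies the limit of suffix regeneration on these models and is not meant as a practical algorithm.

## 5 Comparison on an Explicit Language Model

### 5.1 Setup

Fix $\alpha>1$ and $r\in(1,2^{\alpha-1})$. Choose $p_1\in(1/2,1)$ with $p_1^\alpha+(1-p_1)^\alpha=r\,2^{1-\alpha}$.

The *paired model* emits $n$ independent pairs of binary decisions $(\xi_i,\zeta_i)$, with a forced token before each decision. The bit $\xi_i$ is fair. The bit $\zeta_i$ is fair if $\xi_i=0$ and has bias $p_1$ if $\xi_i=1$. So one choice leads to a more confident continuation than the other.

The low-temperature proposal keeps $\xi_i$ fair, while the power distribution gives $\xi_i=1$ probability $r/(1+r)$. They agree on the law of $\zeta_i$ given $\xi_i$. Hence
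$$w(x)=\prod_{i=1}^n\frac{2r^{\xi_i}}{1+r},\qquad D_j=\lceil j/2\rceil\,d,\qquad d=\log\frac{2(1+r)}{(1+\sqrt r)^2}>0 .$$
Together with Example 3.1, this verifies all hypotheses of Corollary 4.2, with constants independent of $n$.

Let $Y,Y'$ be independent $\mathrm{Bin}\big(n,\sqrt r/(1+\sqrt r)\big)$ variables. Factoring the geometric mean out of the minimum in $F$ gives
$$a=e^{-nd}\,\mathbb E\,r^{-|Y-Y'|/2}\asymp e^{-nd}/\sqrt n .$$
The last step holds because every atom of $Y-Y'$ is $O(n^{-1/2})$ and its atom at zero is $\Omega(n^{-1/2})$.

### 5.2 Results

The table gives the cost of reaching TV error $1/4$ when $\alpha=r=4$. Decimal bases other than $1.6$ are rounded.

| Sampler | Steps or samples | Exponent |
|---|---|---|
| Restarts only, worst start | $\Theta(1.6^n)$ | Rényi, order $\infty$ |
| Best selection among independent proposals | $1.213^{\,n+o(n)}$ | KL |
| Entropy-cut MH | $\Theta(n^{3/2}(10/9)^n)$ | Rényi, order $1/2$ |
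| MH with the best cut law | $\Theta(n^{1/2}(10/9)^n)$ | Rényi, order $1/2$ |
| Best cut law and acceptance rule | $1.054^{\,n+o(n)}$ | Chernoff |

The last three rows follow from Section 4. The first is from [Liu96]. The second is the familiar importance-sampling threshold [CD18]. A trace selected from $N$ proposals has law at most $Nq$, while $\log w$ concentrates around $\mathrm{KL}(\Pi\|q)$ under $\Pi$. Rejection sampling with truncated weights matches this bound.

As $r\downarrow1$, Taylor expansion shows that the KL, Rényi-$1/2$, and Chernoff exponents approach the ratio $4:2:1$. For weak mismatch, cutting therefore gains a square root over independent sampling, and dropping reversibility gains one more.

### 5.3 The Stagewise Sampler

The algorithms of [KD25, ZML26] grow a trace of length $T=KB$ in $K$ stages. Stage $i$ appends $B$ tokens from $q$. It then runs $N$ MH steps targeting $\Pi_{iB}$, the power distribution of the first $iB$ tokens.

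The paired model is easy to sample pair by pair, but one delayed consequence changes this. Let $K\ge2$ and $T-B\ge4n$. The *delayed model* moves $\zeta_1$ to position $T$, keeps all other decisions among the first $T-B$ tokens, and pads with forced tokens. This leaves $a$ unchanged. By Example 3.1, Condition 1 still holds with $\kappa$ depending only on $\alpha$ and $r$.

**Theorem 5.1 (Stages Do Not Remove the Barrier).** *Let $\varepsilon_r=\frac{r-1}{6(r+1)}$ and suppose that*
$$N<\frac{2\varepsilon_r}{(1+r)\,a}\asymp\sqrt n\,e^{nd}.$$

1. *On the delayed model, for any choice of cut law in each stage, the output of stage $K-1$ or of stage $K$ is more than $\varepsilon_r$ from its target in TV distance.*
2. *For entropy-cut, there is a model of length $T$ on which the final output has error more than $\varepsilon_r$. It has at most $2n$ decisions and satisfies Condition 1 with $\kappa$ depending only on $\alpha$ and $r$.*

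The delayed model is easy for sequential Monte Carlo (SMC). Suppose $\Pi(v\mid u)/q(v\mid u)\le C_1$, and each prefix marginal of $\Pi$ has $\chi^2$-divergence at most $C_2$ from the intermediate target. Then SMC with $M$ particles has TV error at most $k\sqrt{C_1(C_2+1)/M}$ [GCR+26, Theorem 1.1].

Take the power distributions of prefixes as intermediate targets. At most two pairs are unfinished at any time, so $C_1\le2$ and $C_2\le3$. Hence $O(n^2)$ particles suffice for constant error.

## 6 Conclusion, Limitations, and Future Work

On bounded-memory trees with accumulating mismatch, the stationary acceptance rate of a restart determines the best mixing time of cut-based MH. Cutting can lower the exponent well below that of independent sampling. Under the hypotheses of Corollary 4.2, improving on entropy-cut can save only a factor of order $k$.

The results concern a stylized model, and we have not tested Condition 1 on trained language models. We measure distance to $\Pi$ rather than task accuracy, and we count MH steps rather than tokens. The powers of $\kappa$ are not optimized. For general cut laws, Theorem 5.1 does not exclude a sampler whose last stage is accurate although the stage before it is not.

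Two questions remain open. One is to find the mixing time when different strategies lead to very different subtrees. The other is to approach the Chernoff rate with a rule that does not know the target in advance.

## A Additional Related Work

**Power Sampling.** Entropy-guided cuts are also used in [GGMY26]. Talwar, Nemeth, and Moss [TNM26] give empirical evidence that power samplers do not converge at practical budgets. Kurennoy, Yarullin, and Reid [KYR26] compare MH with importance resampling. Backtracking over partial traces [RSS+25], SMC [GCR+26], and parallel tempering [TJD+26] use moves outside the class studied here.

**Regrowing Polymers.** Cutting and regrowing a chain is the basic move of configurational-bias Monte Carlo [SF92]. The exponential decay of the acceptance rate for long regrowths is well known in that setting. Theorem 4.1 turns this rate into a two-sided mixing bound.

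**Techniques.** Our upper bound combines a random-path comparison in the spirit of [Sin92] with a Nash-type iteration as in [DS96]. Building a non-reversible acceptance rule from a circulation is related to [Bie16]. The counter in Appendix B.3 resembles the recursive paths used for the East model [AD02].

## B Proofs

We write $H(s)=q(w>s)$. Since $F(x,y)=q(x)q(y)\min\{w(x),w(y)\}$,
$$a=\int_0^\infty H(s)^2\,ds.\tag{2}$$
Unmarked norms and inner products are in $L^2(\Pi)$. The Dirichlet form of a chain with stationary law $\Pi$ is
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}\Pi(x)P(x,y)(f(x)-f(y))^2 .$$

We use the standard bottleneck bound. If $0<\Pi(S)\le1/2$, then
$$\tau(\varepsilon)\ge\frac{(1/2-\varepsilon)\,\Pi(S)}{\Phi(S)},\qquad\text{where }\ \Phi(S)=\sum_{x\in S,\,y\notin S}\Pi(x)P(x,y).\tag{3}$$
Indeed, the chain started from $\Pi(\cdot\mid S)$ has law at most $\Pi/\Pi(S)$ at all times. So each step exits $S$ with probability at most $\Phi(S)/\Pi(S)$. At time $\tau(\varepsilon)$ it must be outside $S$ with probability at least $1/2-\varepsilon$.

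### B.1 Proof of Lemma 2.1

Bounding the minimum in $F$ by the geometric mean gives $a\le e^{-D}$.

For the other direction, note that
$$e^{-D/2}=\mathbb E_q\sqrt w=\tfrac12\int_0^\infty H(s)s^{-1/2}\,ds,\qquad H(s)\le\min\{1,1/s\}.$$
Let $\delta=e^{-D}/16$. The ranges $s<\delta$ and $s>1/\delta$ each contribute at most $\sqrt\delta=e^{-D/2}/4$. By Cauchy–Schwarz and (2), the remaining range contributes at most $\frac12\sqrt{2a\log(1/\delta)}$. Hence $e^{-D}\le2a(D+\log16)\le a(2D+6)$. ∎

### B.2 Proof of Theorem 4.1

The proof is organized around the law of a trace that has just accepted a restart at stationarity,
$$\nu(x)=\frac1a\sum_yF(x,y).$$
Step A controls a single decision under $\nu$ and proves the lower bound. Step B controls the suffixes of $\nu$. Step C converts a trace into a sample from $\nu$, and Step D derives the upper bound.

Throughout, $X\in\kappa^{\pm i}X'$ means $\kappa^{-i}X'\le X\le\kappa^iX'$. Summing Item 1 of Condition 1 over completions, or averaging it over prefixes, gives
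$$\rho(v\mid u')\in\kappa^{\pm1}\rho(v\mid u),\qquad \rho(z\mid u)\in\kappa^{\pm1}\rho(z)\qquad(\rho\in\{\Pi,q\}).\tag{4}$$

**Step A (One Decision, and the Lower Bound).**

**Lemma B.1.** *Let $u$ be a prefix of length $j-1$, and write $\nu(v\mid z)=\nu(x_j=v\mid x_{>j}=z)$. Then $\nu(v\mid z)\le\kappa^6\,\Pi(v\mid u)$.*

*Proof.* Let $u'$ be any prefix of length $j-1$. By (4) and Item 2 of Condition 1, for $\rho\in\{\Pi,q\}$,
$$\rho(u'vz)=\rho(u')\rho(v\mid u')\rho(z\mid u'v)\in\kappa^{\pm3}\,\Pi(v\mid u)\rho(u')\rho(z).$$
Therefore
$$F(u'vz,y)\in\kappa^{\pm3}\,\Pi(v\mid u)\min\{\Pi(u')\Pi(z)q(y),\ \Pi(y)q(u')q(z)\}.$$
Summing over $u'$ and $y$ gives $\nu(x_j=v,x_{>j}=z)\in\kappa^{\pm3}\Pi(v\mid u)\,g(z)$, where $g$ does not depend on $v$. Summing over $v$ gives $\nu(z)\ge\kappa^{-3}g(z)$. Dividing proves the lemma. ∎

If $x_1\ne y_1$, only cuts in $I_1$ can move $x$ to $y$, so $P(x,y)\le\lambda_1^+q(y)$. For a reversible chain, applying this in both directions gives
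$$\Pi(x)P(x,y)\le\lambda_1^+F(x,y)\qquad(x_1\ne y_1).\tag{5}$$
Thus $\Phi(S)\le\lambda_1^+a\,\nu(S)$ whenever $S$ is determined by the first decision. With (3) and $\nu(S)\le1$, this proves the lower bound that does not assume Condition 1.

Under Condition 1, choose $S=\{x_1=v\}$ with $\Pi(S)\le1/2$. Lemma B.1 with $j=1$ gives $\nu(S)\le\kappa^6\Pi(S)$, and the stated lower bound follows.

**Step B (Suffixes of Accepted Traces).** Fix $j\in\{1,\dots,k\}$, and let $z,z'$ range over suffixes $x_{>j}$. For $j=k$ there is only the empty suffix. Define
$$F_j(z,z')=\min\{\Pi(z)q(z'),\Pi(z')q(z)\},\qquad \sigma_j(z)=\sum_{z'}F_j(z,z').$$

**Lemma B.2.** *We have*
$$\sum_z\frac{\nu(z)^2}{\sigma_j(z)}\le\frac{8\kappa^2e^{-D_j}}{a}.$$

*Proof.* For a function $g$ on $(0,\infty)$, let $\|g\|_*^2=\int_0^\infty g(t)^2t^{-2}\,dt$. A change of variables gives $\|g(s\,\cdot)\|_*=\sqrt s\,\|g\|_*$. Put
$$\phi(t)=\sum_yq(y)\min\{t,w(y)\}=\int_0^tH(s)\,ds.$$
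Hardy's inequality [HLP52, Theorem 327] states that $\int_0^\infty\big(\frac1t\int_0^tH\big)^2dt\le4\int_0^\infty H^2$. By (2), $\|\phi\|_*^2\le4a$.

Let $h(t)=\sum_{|u|=j}q(u)\,\phi(w(u)t)$. The triangle inequality gives
$$\|h\|_*^2\le\Big(\sum_{|u|=j}q(u)\sqrt{w(u)}\Big)^2\|\phi\|_*^2\le4a\,e^{-D_j}.\tag{6}$$

By (4), $F(uz,y)\le\kappa\,q(u)q(z)q(y)\min\{w(u)w(z),w(y)\}$. Summing over $u$ and $y$ gives
$$a\,\nu(z)\le\kappa\,q(z)\,h(w(z)).$$
Also $\sigma_j(z)=q(z)\psi(w(z))$, where $\psi(t)=\sum_{z'}q(z')\min\{t,w(z')\}$. Hence
$$\sum_z\frac{\nu(z)^2}{\sigma_j(z)}\le\frac{\kappa^2}{a^2}\sum_zq(z)\frac{h(w(z))^2}{\psi(w(z))}.\tag{7}$$

The function $h$ is nondecreasing and $\psi(t)/t$ is nonincreasing. So for $t\ge s$,
$$\frac{h(s)^2}{\psi(s)}\le\frac ts\cdot\frac{h(t)^2}{\psi(t)}.$$
Averaging against the probability density $2s^2t^{-3}$ on $[s,\infty)$ gives
$$\frac{h(s)^2}{\psi(s)}\le2s\int_s^\infty\frac{h(t)^2}{\psi(t)}\,\frac{dt}{t^2}.$$
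Take $s=w(z)$, multiply by $q(z)$, and sum over $z$. Since $\sum_{z:\,w(z)\le t}q(z)w(z)\le\psi(t)$, the sum on the right of (7) is at most $2\|h\|_*^2$. Now apply (6). ∎

**Step C (Converting a Trace from Right to Left).** We may assume that every $\lambda_j^-$ is positive, since otherwise the upper bound is infinite. Set
$$R_j=\frac{32\kappa^{11}}a\sum_{i=j}^k\frac{e^{-D_i}}{\lambda_i^-}.$$

**Lemma B.3.** *For every function $f$ and every $j\in\{1,\dots,k\}$,*
$$\big\|f-\mathbb E_\Pi[f\mid x_{<j}]\big\|^2\le R_j\,\mathcal E(f).$$

*Proof.* By (1), $\mathcal E\ge\sum_j\lambda_j^-\mathcal E_j$, where
$$\mathcal E_j(f)=\frac12\sum_{|u|=j-1}\Pi(u)\sum_{y,y'}\min\{\Pi(y\mid u)q(y'\mid u),\ \Pi(y'\mid u)q(y\mid u)\}\,\big(f(uy)-f(uy')\big)^2 .$$
Write $y=vz$ and $y'=v'z'$. By (4) and Item 2 of Condition 1, the minimum is at least
$$\kappa^{-3}\,\Pi(v\mid u)\,\Pi(v'\mid u)\,F_j(z,z').$$

Let $V(u,z)$ be the variance of $f(uvz)$ when $v\sim\Pi(\cdot\mid u)$. The mean squared distance of $f(uvz)$ from any constant is at least $V(u,z)$. Applying this with the constant $f(uv'z')$, and then summing over $v'$ and $z'$, gives
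$$\sum_{u,z}\Pi(u)\,\sigma_j(z)\,V(u,z)\le2\kappa^3\,\mathcal E_j(f).\tag{8}$$

Now define $G_j(x)=\mathbb E_{Y\sim\nu}f(x_{<j}Y_{\ge j})$, so that $G_{k+1}=f$. With $u=x_{<j}$ and $v=x_j$,
$$G_{j+1}(x)-G_j(x)=\sum_{z,v'}\nu(z)\,\nu(v'\mid z)\,\big(f(uvz)-f(uv'z)\big).$$
By Cauchy–Schwarz, Lemma B.2, and Lemma B.1, the square of this difference is at most
$$\frac{8\kappa^2e^{-D_j}}a\cdot\kappa^6\sum_{z,v'}\sigma_j(z)\,\Pi(v'\mid u)\,\big(f(uvz)-f(uv'z)\big)^2 .$$
Average over $x\sim\Pi$. The average over $v$ and $v'$ produces $2V(u,z)$, so (8) yields
$$\|G_{j+1}-G_j\|^2\le\frac{32\kappa^{11}e^{-D_j}}a\,\mathcal E_j(f).$$

The triangle inequality and Cauchy–Schwarz now give
$$\|f-G_j\|^2\le\Big(\sum_{i\ge j}\|G_{i+1}-G_i\|\Big)^2\le R_j\sum_{i\ge j}\lambda_i^-\mathcal E_i(f)\le R_j\,\mathcal E(f).$$
Since $G_j$ depends only on $x_{<j}$, the conditional expectation is at least as close to $f$ as $G_j$ is. ∎

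**Step D (Mixing from the Worst Start).** We first check that $P$ is positive semidefinite. By (1), the matrix $\Pi(x)P(x,y)$ is a nonnegative diagonal matrix plus the sum, over $j$ and $m\in I_j$, of
$$\mathbf 1\{x_{<j}=y_{<j}\}\,\frac{q(x)q(y)}{q(x_{<j})}\,\min\{w(x)\lambda(m;x),\ w(y)\lambda(m;y)\}.\tag{9}$$
Each of these matrices is positive semidefinite, because $\min\{s,s'\}=\int_0^\infty\mathbf 1\{t<s\}\mathbf 1\{t<s'\}\,dt$.

Fix a start $x^0$. Let $f_t=P^t(x^0,\cdot)/\Pi$ and $\chi_t=\|f_t\|^2$. Reversibility gives $f_{t+1}=Pf_t$. Since the spectrum of $P$ lies in $[0,1]$,
$$\chi_t-\chi_{t+1}=\langle f_t,(I-P^2)f_t\rangle\ge\mathcal E(f_t).$$

Every prefix of length $j-1$ has $\Pi$-mass at least $\gamma^{j-1}$. As $f_t$ is a probability density, $\|\mathbb E_\Pi[f_t\mid x_{<j}]\|^2\le\gamma^{1-j}$. By Pythagoras and Lemma B.3,
$$\chi_t-\gamma^{1-j}\le R_j\,\mathcal E(f_t)\le R_j(\chi_t-\chi_{t+1}).$$
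So $\chi_t$ is nonincreasing, and the positive part of $\chi_t-\gamma^{1-j}$ shrinks by a factor $1-1/R_j$ at each step. Lemma 2.1 gives $R_j\ge32$.

It follows that $\lceil R_j\log(2/\gamma)\rceil\le2R_j\log(2/\gamma)$ steps reduce $\chi_t$ from at most $2\gamma^{-j}$ to at most $2\gamma^{1-j}$. Initially $\chi_0\le\gamma^{-k}$. Applying this for $j=k,\dots,1$ reaches $\chi_t\le2$.

A further $\lceil2R_1\log\frac1{2\varepsilon}\rceil\le2R_1\log\frac1\varepsilon$ steps give $\chi_t-1\le4\varepsilon^2$. The TV distance is then at most $\frac12\sqrt{\chi_t-1}\le\varepsilon$. In total,
$$\tau^\lambda(\varepsilon)\le2\log\frac2{\gamma\varepsilon}\sum_{j=1}^kR_j=\frac{64\kappa^{11}}a\log\frac2{\gamma\varepsilon}\sum_{j=1}^k\frac{je^{-D_j}}{\lambda_j^-}.\qquad∎$$

**Remark B.4 (A Memory Assumption Is Needed).** Take $\Pi,q,w,a,D$ from the paired model, and consider the new target $\Pi'=(q+\Pi)/2$. Its conditionals are mixtures of those of $q$ and $\Pi$. So Item 2 of Condition 1 holds and $\gamma$ stays bounded below. Its restart acceptance rate is $(1+a)/2\ge1/2$.

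Let $S=\{\xi_1=0,\ w>1\}$, so that $\Pi'(S)\to\frac1{2(1+r)}$. The weights of $\Pi'$ are $(1+w)/2$. By (9), every cut law has
$$\Phi(S)\le\tfrac k2\,q(w>1)+\tfrac a2+\tfrac k2\,\Pi(w\le1)\le k\,e^{-D/2}.$$
The first term comes from the constant part of the weights. The other two bound the remaining flow into $\{\xi_1=1\}$ and into $\{w\le1\}$. By (3), every cut law mixes in exponential time.

### B.3 Proof of Theorem 4.3

**Step A (Lower Bound).** Fix $S=\{x_1=v\}$ with $\Pi(S)\le1/2$. For $y\notin S$, the flow $\sum_{x\in S}\Pi(x)P(x,y)$ is at most $q(y)$, because the move requires a restart. It is also at most $\Pi(y)$, by stationarity. Hence, for every $s\in[0,1]$,
$$\Phi(S)\le\sum_y\min\{\Pi(y),q(y)\}\le\sum_y\Pi(y)^sq(y)^{1-s}.$$
Optimizing over $s$ gives $\Phi(S)\le e^{-nC}$. Item 1 follows from (3).

**Step B (A Tour Between Independent Samples).** Split the $n$ segments into $L=\lceil\sqrt n\,\rceil$ consecutive groups whose sizes differ by at most one. Let $\pi_i$ and $q_i$ be the target and proposal laws of group $i$. Define
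$$o_i=\sum\min\{\pi_i,q_i\},\qquad \mu_i=\frac{\min\{\pi_i,q_i\}}{o_i},\qquad \bar o=\prod_{i=1}^Lo_i,\qquad W=\max_i\max\frac{\pi_i}{q_i}.$$
Then $W=e^{O(\sqrt n)}$. Chernoff's theorem [CT06, Theorem 11.9.1] states that $\sum\min\{\pi_0^{\otimes\ell},q_0^{\otimes\ell}\}=e^{-\ell C+o(\ell)}$. Hence $\bar o=e^{-nC+o(n)}$.

Construct a random sequence of traces as follows, with all draws independent.

1. Draw $X_0\sim\Pi$.
2. To obtain $X_1$, redraw each group $i$ from $\mu_i$ and mark it.
3. While some group is marked, let $i$ be the last marked group. To obtain the next trace, redraw group $i$ from $\pi_i$ and unmark it. In the same step, redraw every group $l>i$ from $\mu_l$ and mark it.

The marks count down in binary from $1\cdots1$ to $0\cdots0$. So the tour has exactly $2^L$ steps, and $X_{2^L}$ has law $\Pi$ and is independent of $X_0$.

Let $m(t)$ be the position of the first decision redrawn at step $t$. This position is deterministic. Let $\Gamma_t$ be the law of $(X_{t-1},X_t)$. We claim that
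$$\Gamma_t(x,y)\le\frac W{\bar o}\,\Pi(x)\,Q_{m(t)}(x,y).\tag{10}$$

For $t=1$ this follows from $\mu_i\le q_i/o_i$. For $t>1$, let $i$ be the last marked group before the step. Since $\mu_l\le\pi_l/o_l$ and $o_l\le1$, the law of $X_{t-1}$ is at most $\Pi/\prod_{l\le i}o_l$. The conditional law of $X_t$ is at most $W\,Q_{m(t)}(X_{t-1},\cdot)/\prod_{l>i}o_l$. Multiplying these bounds gives (10).

**Step C (From the Tour to an Acceptance Rule).** Let $\lambda_{\min}=\min_{j,x}\lambda(b_j;x)$ and $M=2^{L+1}W/(\bar o\,\lambda_{\min})$. Reject all cuts that the tour does not use. For the others, accept with probability
$$A_m(x,y)=\frac{\sum_{t:\,m(t)=m}\Gamma_t(x,y)}{M\,\Pi(x)\,\lambda(m;x)\,Q_m(x,y)}.$$
By (10), this is at most $1/2$. With $\Gamma=\sum_t\Gamma_t$, we have $\Pi(x)P(x,y)=\Gamma(x,y)/M$ for $x\ne y$.

The two marginals of $\Gamma$ agree because $X_0$ and $X_{2^L}$ have the same law. Therefore $\Pi$ is stationary. Cauchy–Schwarz along the tour gives
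$$\operatorname{Var}_\Pi f=\tfrac12\,\mathbb E\big(f(X_0)-f(X_{2^L})\big)^2\le2^LM\,\mathcal E(f).$$

We finish with the usual argument for lazy chains [Fil91]. Since $P(x,x)\ge1/2$, the adjoint is $P^*=(I+P')/2$ for an $L^2(\Pi)$ contraction $P'$. Thus
$$\|P^*f\|^2\le\tfrac12\|f\|^2+\tfrac12\langle f,P'f\rangle=\|f\|^2-\mathcal E(f).$$
Densities evolve under $P^*$, so the $\chi^2$-divergence from $\Pi$ shrinks by a factor $1-1/(2^LM)$ per step. It starts at $e^{O(n)}$. The mixing time is therefore $O(n\,2^LM)=e^{nC+o(n)}$. ∎

### B.4 Proof of Theorem 5.1

For Item 1, suppose the output of stage $K-1$ is within $\varepsilon_r$ of $\Pi_{T-B}$. Replace it by an exact sample from $\Pi_{T-B}$. This changes the final output law by at most $\varepsilon_r$.

Under $\Pi_{T-B}$, the bit $\xi_1$ is fair. The other pairs are independent of it and already have their final laws. After the last block is appended from $q$, the density with respect to $\Pi_T$ is
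$$\frac{1+r}{2r^{\xi_1}}\le\frac{1+r}2 .$$
Every MH step preserves this upper bound. By (5), each step changes $\xi_1$ with probability at most $(1+r)a/2$. The actual output therefore satisfies
$$\Pr(\xi_1=1)\le\frac12+\varepsilon_r+\frac{N(1+r)a}2<\frac12+2\varepsilon_r .$$
But $\Pi_T(\xi_1=1)=\frac r{1+r}=\frac12+3\varepsilon_r$. This proves Item 1.

For Item 2, consider a second model that emits $B$ forced tokens and then the first $T-B$ tokens of the delayed model. By Example 3.1, it also satisfies Condition 1 with $\kappa$ depending only on $\alpha$ and $r$.

Entropy-cut ignores forced tokens. So its stages $2,\dots,K$ on the second model reproduce stages $1,\dots,K-1$ on the delayed model. Its final error on the second model thus equals its error after stage $K-1$ on the delayed model. By Item 1, the final error exceeds $\varepsilon_r$ on at least one of the two models. ∎
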